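# A Cube-Root Law for the Robustness of Optimal Age of Information with Correlated Sources

Claude

*Autonomous unpublished manuscript*

## Abstract

Tripathi and Modiano showed that the Age of Information (AoI) of correlated sources under a stationary randomized policy depends only on the mean correlations. We ask how much the *optimal* AoI depends on the correlation model, keeping their assumption that overlaps are independent across pairs of sources and over time. First, we show that the gap between the best and worst models equals the gain from feedback, and we bound it for all correlation matrices and weights. Then, for equal weights, we find its worst-case order. In networks of degree $d$, the largest ratio between the optimal AoIs of two models with the same means is $1+\Theta((\log d/d)^{1/3})$. In irregular networks with $N$ sources, the largest ratio tends to one if the minimum degree grows faster than $\sqrt{N\log N}$, and to two if it grows more slowly. Finally, for equally weighted regular and random geometric networks of growing degree with correlations at most $p$, we improve the factor-two guarantees for randomized and max-weight scheduling to $2/(2-p)+o(1)$.

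## 1 Introduction

Sensors that watch overlapping parts of an environment also report on one another. A scheduler can use this overlap to reduce the Age of Information [2, 3] at a base station, but it needs a model of the overlap. Suppose that a camera holds half of its neighbor's information on average. It might hold all of it half of the time, or half of it all of the time. Does the distinction affect how fresh the network can be kept?

Tripathi and Modiano [1] introduced both models, which we call *Bernoulli* and *constant*, along with those in between. They proved that a stationary randomized policy has the same average AoI in all of them, and observed similar behavior for max-weight scheduling in simulations. However, a randomized policy ignores what was delivered, whereas an optimal policy can react to it. For optimal policies, their results bound the ratio between two models only by two.

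In this work, we determine the worst-case order of this ratio. In Sec. 2, we identify it with the gain from feedback. In Sec. 3, we convert any policy into an open-loop policy with a controlled loss, and use the conversion to sharpen the guarantees of [1]. In Sec. 4, we show that the resulting bound has the right order for equal weights. The worst-case gap in $d$-regular networks is of order $(\log d/d)^{1/3}$, which exceeds the square-root order suggested by the central limit theorem. Without regularity, robustness has a threshold at minimum degree $\sqrt{N\log N}$. We also treat the random geometric graphs of [1].

Other work on correlated sources has studied shared observations [4, 5], estimation of Gaussian processes [6, 7] and remote inference [8]. Feedback and open-loop scheduling have been studied when each transmission concerns a single source [9, 10, 11]. In stochastic submodular maximization, the gain from adaptivity is bounded by a constant, which exceeds one in the worst case [12, 13]. The principle that feedback loses its value in a large population is familiar from mean-field control over a finite horizon [14]. Here the sources are heterogeneous, the number of actions grows with the network, and the cost is an unbounded long-run average.

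To our knowledge, these are the first bounds that establish robustness of the optimal AoI in the model of [1]. The proofs borrow several tools. Running an adaptive policy on simulated outcomes is a standard way to bound adaptivity gaps [13]. We control selection bias by the entropy of the selection, as in [15], and handle overlapping products by a generalized Hölder inequality [16], in the spirit of [17]. The new step is to show that occasional random transmissions discount old information by enough to absorb this bias at every time scale.

## 2 System Model

There are $N$ sources, and one source $u(t)$ transmits in each slot $t$. The matrix $\mathbf P\in[0,1]^{N\times N}$ has $p_{ii}=1$. The weights $w_i$ are positive and sum to one, and $w_{\max}$ is the largest. Logarithms are natural unless a base is shown.

A *correlation model* $M$ specifies random variables $X_{ji}(t)\in[0,1]$ with means $p_{ji}$. They are independent over all triples $(j,i,t)$ and identically distributed over $t$. The Bernoulli model has $X_{ji}(t)\in\{0,1\}$, and the constant model has $X_{ji}(t)=p_{ji}$.

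### 2.1 Age of Information

Following [1, Sec. 5], the ages evolve as
$$A_i(t+1)=1+\big(1-X_{u(t)i}(t)\big)A_i(t),\qquad A_i(1)=1.$$
A policy chooses $u(t)$ using private randomness and the previously delivered rows $(X_{u(s)i}(s))_{i}$, $s<t$. It is *open-loop* if it ignores these rows.

We call a nonempty interval of slots a *window*. For a window $W$, define
$$Y_i(W)=\prod_{s\in W}\big(1-X_{u(s)i}(s)\big),\qquad y_i(W)=\prod_{s\in W}\big(1-p_{u(s)i}\big).$$
Unrolling the recursion gives
$$\sum_{t=1}^T A_i(t)=T+\sum_{W\subseteq[T-1]}Y_i(W).\tag{1}$$

### 2.2 Goal

The cost of a policy $\boldsymbol\pi$ and the optimal cost are
$$J_M(\boldsymbol\pi)=\limsup_{T\to\infty}\frac1T\sum_{t=1}^T\sum_i w_i\,\mathbb E A_i(t),\qquad J_M=\inf_{\boldsymbol\pi}J_M(\boldsymbol\pi).$$
We write $J_{\rm ber}$ and $J_{\rm con}$ for the two named models. For a probability vector $\mathbf f$, let $r_i(\mathbf f)=\sum_j f_jp_{ji}$. By [1, Theorem 9], the best stationary randomized policy has cost
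$$J^{sr}=\min_{\mathbf f}\sum_i\frac{w_i}{r_i(\mathbf f)}$$
in every model. The following lemma identifies the two extreme models.

**Lemma 1.** *An open-loop policy has the same cost in every model, and the optimal open-loop cost is $J_{\rm con}$. Every model $M$ satisfies*
$$J_{\rm ber}\le J_M\le J_{\rm con}\le J^{sr}.$$

*Proof.* An open-loop policy has $\mathbb EY_i(W)=\mathbb Ey_i(W)$, and observations in the constant model carry no information. Together with (1), this proves everything except the first inequality.

For that inequality, let $X$ follow $M$. Given $X$, draw independent $Z_{ji}(t)\sim\mathrm{Bern}(X_{ji}(t))$. Then $Z$ follows the Bernoulli model. A scheduler that observes a row of $Z$ can sample the corresponding row of $X$ from its conditional law and pass it to a policy designed for $M$. Conditioning on $X$ and on that policy's randomness shows that each product in (1) has the same mean for $Z$ as for $X$. ∎

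Our goal is to understand the *robustness ratio*
$$R=J_{\rm con}/J_{\rm ber}.$$
It is the largest ratio between the optimal costs of two models with means $\mathbf P$. It is also the factor gained from feedback in the Bernoulli model.

## 3 Scheduling Policies

### 3.1 A Lower Bound

We begin with a lower bound that distinguishes the models. Let $\phi(x)=2x/(2-x)$.

**Lemma 2.** *For every policy $\boldsymbol\pi$, there is a probability vector $\mathbf f$ such that*
$$J_{\rm con}(\boldsymbol\pi)\ge\sum_i w_i\Big(\frac12+\frac1{\rho_i}\Big),\qquad \rho_i=\sum_j f_j\,\phi(p_{ji}).$$
*The same statement holds for the Bernoulli model with $2x$ in place of $\phi(x)$. In particular, $J^{sr}\le 2J_{\rm ber}$ and $R\le2$.*

*Proof.* See Appendix A. ∎

The Bernoulli case is the lower bound of [1]. The factor $2-x$ is known for a single erasure channel without feedback [9].

### 3.2 Open-Loop Policies

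Define the weighted fractional covering number
$$\nu=\min\Big\{\sum_jx_j:\ \mathbf x\ge0,\ \ \sum_jx_jp_{ji}\ge\sqrt{w_i/w_{\max}}\ \ \forall i\Big\}.$$
It lies in $[1,N]$. Let $\mathbf f^\circ=\mathbf x/\nu$ for a minimizer $\mathbf x$, and set
$$\Lambda=\log\frac{eN}{\nu},\qquad \eta=\frac{w_{\max}\,\nu^2\Lambda}{J^{sr}}.$$
Computing $\eta$ takes one linear program and the convex program of [1].

> **Algorithm 1: Simulate and Mix**
>
> **Input:** a model $M$, a policy $\boldsymbol\pi$, and $\varepsilon\in(0,1]$.
>
> Maintain a private simulation of $\boldsymbol\pi$ under $M$. In each slot, independently:
>
> 1. With probability $\varepsilon/(1+\varepsilon)$, schedule a source drawn from $\mathbf f^\circ$ and leave the simulation unchanged.
> 2. Otherwise, advance the simulation by one slot and schedule the source that it selects.

This policy never looks at a real delivery. The following theorem bounds what it loses.

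**Theorem 1.** *For all $\mathbf P$, $\mathbf w$, $M$, $\boldsymbol\pi$ and $\varepsilon\in(0,1]$, the cost of Algorithm 1 in every correlation model is at most*
$$(1+\varepsilon)\Big(J_M(\boldsymbol\pi)+\frac{76\,w_{\max}\nu^2\Lambda}{\varepsilon^2}\Big).$$

*Proof.* See Appendix B. ∎

Optimizing over $\varepsilon$ gives our general robustness bound.

**Theorem 2.** *For all $\mathbf P$ and $\mathbf w$,*
$$R\le1+13\,\eta^{1/3}.$$

*Proof.* Theorem 1 and $J^{sr}\le2J_{\rm ber}$ give $R\le1+\varepsilon+304\eta/\varepsilon^2$. Take $\varepsilon=8\eta^{1/3}$ if this is at most one. Otherwise, use $R\le2$. ∎

### 3.3 Randomized and Max-Weight Policies

Let $\mathbf f^*$ attain $J^{sr}$. The max-weight policy of [1] schedules a source $j$ that maximizes $\sum_i p_{ji}w_iA_i(t)/r_i(\mathbf f^*)$. The drift argument of [1] applies in every model: the function $\sum_iw_iA_i(t)/r_i(\mathbf f^*)$ has drift at most $J^{sr}-\sum_iw_iA_i(t)$. Hence this policy also costs at most $J^{sr}$.

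Theorem 2 lets us apply the stronger, open-loop case of Lemma 2 to policies with feedback.

**Theorem 3.** *Suppose that $p_{ji}\le p\le 1$ for all $j\ne i$. Then every model satisfies*
$$J_M\ge\Big(1-\frac p2\Big)\big(1-15\eta^{1/3}\big)J^{sr}.$$
*Thus, as $\eta\to0$, the optimal stationary randomized policy and the max-weight policy are within a factor $2/(2-p)+o(1)$ of optimal.*

*Proof.* See Appendix C. ∎

The factor is tight for the randomized policy. Take $K$ disjoint cliques of $s$ equally weighted sources, with correlation $p>0$ inside each clique. As $s\to\infty$, we have $\eta\to0$ and $J^{sr}\to K/p$ (see Sec. 4.1). Visiting the cliques in turn costs at most $K(2-p)/(2p)+1/2$. Now let $K\to\infty$.

This example also shows why independence across pairs is needed. Suppose that one coin decides whether a transmission refreshes the rest of its clique. Repeating each clique until success then costs at most $(K+1)/(2p)$. By Lemma 2, open-loop policies cost at least $K(2-p)/(2p)-o(1)$ as $s\to\infty$. For large $K$, feedback therefore gains nearly a factor $2-p$, however large the cliques are.

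## 4 Scaling

Throughout this section, $w_i=1/N$. The *degrees* of a network are the row and column sums of $\mathbf P$.

### 4.1 Regular Networks

A network is *$d$-regular* if all its degrees equal $d$. In this case $\sum_ir_i(\mathbf f)=d$ for every $\mathbf f$, and uniform scheduling makes all the $r_i$ equal. Hence
$$J^{sr}=\nu=\frac Nd,\qquad\eta=\frac{\log(ed)}d.$$

**Theorem 4.** *Every $d$-regular network with equal weights, of any size, satisfies*
$$R\le1+13\Big(\frac{\log(ed)}d\Big)^{1/3}.$$
*Conversely, there is an absolute constant $c>0$ such that, for every sufficiently large integer $d$, some symmetric $d$-regular network has*
$$R\ge1+c\Big(\frac{\log d}d\Big)^{1/3}.$$

*Proof.* The upper bound is Theorem 2. See Appendix D for the lower bound. ∎

The intuition for the cube root is as follows. A good schedule may leave a fraction $L^{-2}$ of the sources with $L$ times the typical age, because serving them better would disrupt everyone else. These sources carry a share $1/L$ of the cost and receive about $d/L^3$ updates per slot. When $L^3\approx d/\log d$, there are so few of these updates that the network can contain a suitable transmitter for every pattern of failures. Feedback then saves a constant fraction of their cost.

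### 4.2 Irregular Networks

Let $R^*(N,\delta)$ be the supremum of $R$ over networks of $N$ equally weighted sources whose degrees are all at least $\delta$, where $1\le\delta\le N$.

**Theorem 5.** *There is an absolute constant $c>0$ for which the following hold.*

*(a) For all $N$ and $\delta$,*
$$R^*(N,\delta)\le1+13\big(N\log(eN)/\delta^2\big)^{1/3}.$$

*(b) For all sufficiently large even $N$ and $\sqrt{N\log N}\le\delta\le N/3$,*
$$R^*(N,\delta)\ge1+c\big(N\log N/\delta^2\big)^{1/3}.$$

*(c) If $N\to\infty$ and $\delta=o(\sqrt{N\log N})$, then $R^*(N,\delta)\to2$.*

*The lower bounds hold even for symmetric matrices.*

*Proof.* See Appendix E. ∎

Thus large degrees alone do not ensure robustness. Even when every degree is at least $\sqrt N$, the choice of model can change the optimal AoI by a factor approaching two.

### 4.3 Random Geometric Graphs

Place $N$ sources independently and uniformly in the unit square. Pairs at distance less than $r$ have correlation $p$, and other pairs have correlation zero. The upper bound in [1, Theorem 8] is $2/(pr^2)$.

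**Theorem 6.** *Fix $p\in(0,1]$ and equal weights, and let $r\to0$ with $Nr^2\to\infty$. With probability tending to one,*
$$R=1+O\bigg(\Big(\frac{\log(Nr^2)}{Nr^2}\Big)^{1/3}\bigg),$$
*and every model satisfies*
$$\frac{1-p/2-o(1)}{p\pi r^2}\le J_M\le J^{sr}=\frac{1+o(1)}{p\pi r^2}.$$

*Proof.* See Appendix F. ∎

This includes the connectivity regime $Nr^2=\Theta(\log N)$ simulated in [1]. In that regime, it is essential that Theorem 1 contains $\log(eN/\nu)$ rather than $\log N$.

## 5 Conclusion

For independent overlaps, we showed that the sensitivity of the optimal AoI to the correlation model equals the gain from feedback. With equal weights, its worst case follows a cube-root law in regular networks and has a minimum-degree threshold at $\sqrt{N\log N}$ in general networks.

These results are asymptotic in nature. We have not optimized the constants, and Theorem 4 improves on the factor two only for degrees in the tens of thousands. The results also concern optimal costs, and do not show that max-weight has asymptotically the same cost in every model. That question remains open, as does the exact leading constant in Theorem 6.

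## Appendix A: Proof of Lemma 2

Fix a source $i$ and $c>0$. Let $V(A)=2(c+1)A-A^2$, which is at most $(c+1)^2$. Condition on the history and the current decision, and write $p=p_{u(t)i}$ and $v=\mathbb E[2X-X^2]$ for $X=X_{u(t)i}(t)$. The next age $A'=1+(1-X)A$ satisfies
$$\mathbb EV(A')-V(A)=2c+1-2A+vA^2-2cpA\ \ge\ 2c+1-2A-\frac{c^2p^2}{v},$$
where $p^2/v$ is read as zero if $p=0$. The ratio $p^2/v$ equals $\phi(p)/2$ in the constant model and $p$ in the Bernoulli model.

Choose a sequence of horizons along which the expected scheduling frequencies converge to some $\mathbf f$. Sum the inequality over time and use the upper bound on $V$. Along this sequence,
$$\liminf\frac1T\sum_{t\le T}\mathbb EA_i(t)\ge\frac12+c-\frac{c^2\rho_i}4.$$
Take $c=2/\rho_i$, or let $c\to\infty$ if $\rho_i=0$, and sum over $i$ with weights $w_i$. In the Bernoulli model, $\rho_i=2r_i(\mathbf f)$, which gives $J_{\rm ber}\ge J^{sr}/2$. ∎

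## Appendix B: Proof of Theorem 1

In this appendix, $u$, $Y_i$ and $y_i$ refer to the simulated run of $\boldsymbol\pi$ under $M$. Set $q_i=r_i(\mathbf f^\circ)$, so that
$$q_i\ge\frac{\sqrt{w_i/w_{\max}}}{\nu}.\tag{2}$$
We first show that the inserted transmissions act as a discount.

**Lemma 3.** *Let $\gamma_i=1/(1+\varepsilon q_i)$. The cost of Algorithm 1 is at most*
$$(1+\varepsilon)\limsup_{T\to\infty}\frac1T\Big(T+\sum_iw_i\sum_{W\subseteq[T-1]}\gamma_i^{|W|}\,\mathbb Ey_i(W)\Big).$$

*Proof.* Fix $i$ and condition on the simulated decisions. Let round $n$ consist of the real slot that plays $u(n)$ and the inserted slots immediately before it. Its expected length is $1+\varepsilon$. Let $b_n$ and $c_n$ be the expected ages in its first and last slots, and let $S_n$ be the expected sum of the ages over the round. These are finite because an age is at most the elapsed time.

Each slot ends its round with probability $1/(1+\varepsilon)$, independently of the current age $A$. Otherwise, the next age has mean $1+(1-q_i)A$. Therefore,
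$$S_n=(1+\varepsilon)c_n,\qquad S_n=b_n+\varepsilon+\frac{\varepsilon(1-q_i)}{1+\varepsilon}S_n.$$
It follows that $c_n=\gamma_i(b_n+\varepsilon)$. Also, $b_1=1$ and $b_{n+1}=1+(1-p_{u(n)i})c_n$. By induction,
$$S_n=(1+\varepsilon)^2\gamma_i\Big(1+\sum_{k=1}^{n-1}\gamma_i^k\,y_i([n-k,n-1])\Big).$$

By Hoeffding's inequality, the first $T'$ real slots lie within the first $T=\lceil T'/(1+\varepsilon)+T'^{2/3}\rceil$ rounds, except with probability at most $\exp(-2T'^{1/3})$. Their total age is always at most $T'^2$, so the exceptional event is negligible. Sum $S_n$ over $n\le T$, use $\gamma_i\le1$, average over the simulation and the sources, and divide by $T'$. ∎

Next, we bound the advantage that a policy can gain by reacting to deliveries. Define the increasing function
$$g(k)=k\log\big(e(1+N/k)\big).$$

**Lemma 4.** *Fix finitely many disjoint intervals of slots, called frames, and a family $\mathcal W$ of windows, each a union of frames. Suppose that positive numbers $\mu_{iW}$ and $\Gamma$ satisfy*
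$$\sum_{W\in\mathcal W:\,W\supseteq I}\frac{w_i}{\mu_{iW}}\le\Gamma$$
*for every source $i$ and frame $I$. Then, under any policy and model,*
$$\sum_i\sum_{W\in\mathcal W}w_i\,\mathbb E\Big[\frac{y_i(W)}{1+\mu_{iW}}-Y_i(W)\Big]\le\Gamma\sum_Ig(|I|).$$

*Proof.* We use the stack construction from bandit theory [18, Sec. 4.6]. For each frame $I$ and source $j$, draw an independent stack of independent copies of the row $(X_{ji})_i$. Whenever $j$ is scheduled in $I$, deliver the next unused row from that stack. The policy has not seen this row, so the joint law of decisions and deliveries is unchanged.

Let $\mathbf n$ record how often each source is scheduled in each frame. A frame of length $k$ has $\binom{N+k-1}{k}\le e^{g(k)}$ possible count vectors. Since products do not depend on the order of their factors, $Y_i(W)$ is determined by $\mathbf n$ and the stacks. For each *deterministic* $\mathbf n$, call this function $Y_i(W;\mathbf n)$, and call its mean $y_i(W;\mathbf n)$. At the realized counts, the latter equals $y_i(W)$. Put
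$$F(\mathbf n)=\sum_{i,W}w_i\Big[\frac{y_i(W;\mathbf n)}{1+\mu_{iW}}-Y_i(W;\mathbf n)\Big].$$

Finner's inequality [16] states the following. Suppose that each $Z_W\ge0$ is a function of a subset of a finite family of independent random elements. Suppose also that, for each element, the exponents $\theta_W\ge0$ of the functions using it sum to at most one. Then
$$\mathbb E\prod_WZ_W^{\theta_W}\le\prod_W(\mathbb EZ_W)^{\theta_W}.$$
Fix $i$ and $\mathbf n$. Apply this with one random element per frame, $Z_W=\exp(-\mu_{iW}Y_i(W;\mathbf n))$ and $\theta_W=w_i/(\Gamma\mu_{iW})$. If $Y\in[0,1]$ has mean $y$, convexity gives
$$\mathbb Ee^{-\mu Y}\le1-(1-e^{-\mu})y\le\exp\Big(-\frac{\mu y}{1+\mu}\Big).$$
Consequently,
$$\mathbb E\exp\Big(\frac{w_i}\Gamma\sum_W\Big[\frac{y_i(W;\mathbf n)}{1+\mu_{iW}}-Y_i(W;\mathbf n)\Big]\Big)\le1.$$
For deterministic $\mathbf n$, these exponentials are independent across $i$, so $\mathbb Ee^{F(\mathbf n)/\Gamma}\le1$. By Jensen's inequality, the quantity in the lemma is at most
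$$\mathbb E\max_{\mathbf n}F(\mathbf n)\le\Gamma\log\sum_{\mathbf n}\mathbb Ee^{F(\mathbf n)/\Gamma}\le\Gamma\sum_Ig(|I|).\qquad∎$$

We now match the two lemmas. Set
$$\beta=\frac\varepsilon{2\nu},\qquad\beta_i=\beta\sqrt{\frac{w_i}{w_{\max}}},\qquad\kappa=\frac{w_{\max}}{\beta^2},\qquad\mu_{iW}=e^{\beta_i|W|}-1.$$
By (2) and the bound $\log(1+x)\ge x/2$ on $[0,1]$, we have $\gamma_i^{|W|}\le1/(1+\mu_{iW})$. Since $w_i=\kappa\beta_i^2$ and $x/(e^x-1)\le e^{-x/2}$, a window of length $k$ satisfies
$$\frac{w_i}{\mu_{iW}}\le\frac{\kappa\beta_i}k\,e^{-\beta_ik/2}.\tag{3}$$
Let $h=\lfloor1/\beta\rfloor$. Then $h\ge\nu$, so $g(h)/h\le\Lambda+\log2\le2\Lambda$. We split the windows in $[T-1]$ into two cases.

**Case 1: length $k\le h$.** Apply Lemma 4 to each window separately, with the window as the only frame and $\Gamma=\kappa\beta/k$. There are at most $T$ windows of each length. Using $h!\ge(h/e)^h$, their total contribution is at most
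$$T\kappa\beta\sum_{k=1}^h\log\frac{e(N+k)}k\le T\kappa\beta h\log\big(e^2(1+N/h)\big)\le3\kappa\Lambda T.$$

**Case 2: length $k>h$.** Divide these windows into $h^2$ classes, according to their first slot and their length modulo $h$. Fix a class, with respective residues $a$ and $b$. Cut the time axis just before each slot of $[T]$ that is congruent to $a$ or $a+b$. Consecutive cuts define at most $2\lceil T/h\rceil$ frames of length at most $h$. Every window of the class is a union of these frames, and
$$\sum_Ig(|I|)\le4\Lambda(T+h).$$

For each $j\ge1$, the class has one possible length in $(jh,(j+1)h]$. A given slot belongs to at most $j+1$ windows of the class with this length. By (3), for every $i$ and $I$,
$$\sum_{W\supseteq I}\frac{w_i}{\mu_{iW}}\le\sum_{j\ge1}\frac{(j+1)\kappa\beta_i}{jh}e^{-\beta_ijh/2}\le\frac{2\kappa\beta_i}{h\,(e^{\beta_ih/2}-1)}\le\frac{4\kappa}{h^2}.$$
Lemma 4, summed over the $h^2$ classes, bounds their contribution by $16\kappa\Lambda(T+h)$.

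Combining the two cases gives
$$\sum_iw_i\sum_{W\subseteq[T-1]}\mathbb E\big[\gamma_i^{|W|}y_i(W)-Y_i(W)\big]\le19\kappa\Lambda(T+h).$$
By (1) and Lemma 3, Algorithm 1 costs at most $(1+\varepsilon)(J_M(\boldsymbol\pi)+19\kappa\Lambda)$. Substituting $\kappa=4w_{\max}\nu^2/\varepsilon^2$ proves the theorem. ∎

## Appendix C: Proof of Theorem 3

Fix a policy in the constant model, take $\mathbf f$ from Lemma 2, and write $r_i=r_i(\mathbf f)$. We have $\phi(x)\le x/(1-p/2)$ for $x\le p$, and $\phi(1)=2$. Hence
$$\rho_i\le\frac{r_i+f_i}{1-p/2}.$$
Let $\varepsilon=\eta^{1/3}$ and $s_i=r_i+\varepsilon q_i$. Then
$$\sum_i\frac{w_i}{r_i+f_i}\ge\sum_i\frac{w_i}{s_i+f_i}\ge\sum_i\frac{w_i}{s_i}-\sum_i\frac{w_if_i}{s_i^2}\ge\frac{J^{sr}}{1+\varepsilon}-\frac{w_{\max}\nu^2}{\varepsilon^2}.$$
The last step uses (2) and the fact that $(\mathbf f+\varepsilon\mathbf f^\circ)/(1+\varepsilon)$ is a probability vector. Since $\Lambda\ge1$, the right side is at least $(1-2\varepsilon)J^{sr}$. Thus
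$$J_{\rm con}\ge(1-p/2)(1-2\varepsilon)J^{sr}.$$
Theorem 2 gives $J_M\ge J_{\rm con}/(1+13\varepsilon)$. The result follows because $(1-2\varepsilon)/(1+13\varepsilon)\ge1-15\varepsilon$. ∎

## Appendix D: Proof of Theorem 4

All matrices below are symmetric with unit diagonal, so we specify only the correlations between distinct sources.

**Targets and scouts.** Fix integers $B,m,\ell$ and $p\in(0,1]$. Take $n=Bm\ell$ mutually uncorrelated *targets*. Arrange them in $B$ blocks, each containing $m$ lanes of $\ell$ targets. A *label* $(b,\sigma)\in[B]\times[\ell]^m$ selects one target from each lane of block $b$. A *scout* with this label is a source that has correlation $p$ with the selected targets and zero with the other targets.

Suppose that every label has a scout. In the Bernoulli model, the *lane policy* keeps a pointer in each lane and visits the blocks cyclically. On each visit, it schedules a scout that selects the targets under the pointers. A pointer advances cyclically when its target is refreshed.

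The time between refreshes of a target is $BS$, where $S$ is a sum of $\ell$ independent geometric variables with parameter $p$. By the renewal-reward theorem, its average age is
$$\frac12+\frac{B\,\mathbb ES^2}{2\,\mathbb ES}=\frac12+\frac{B(\ell+1-p)}{2p}.\tag{4}$$

**The network.** Take $\ell=2$ and $p=1/2$. Besides the $n=2mB$ targets, the network has two *sides*. Each side contains $H$ *bulk* sources and $G=B2^m$ scouts, one for each label. Thus $N=2H+2G+n$. The remaining correlations are as follows.

- A scout has correlation $1$ with all scouts and bulk sources on its own side, and $0$ with those on the other side.
- Any two bulk sources have correlation $\alpha$.
- Any bulk source and any target have correlation $\lambda$.

The degrees of a scout, a bulk source and a target are, respectively,
$$G+H+\frac m2,\qquad1+G+(2H-1)\alpha+n\lambda,\qquad1+2^{m-1}+2H\lambda.\tag{5}$$

**Lemma 5.** *Suppose that $m\ge3$, $B\ge2^m$, $0\le\alpha\le1/2$, $0\le\lambda\le6/11$ and $H\ge\max\{12,\,72\lambda mB^3\}$. Then, with equal weights,*
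$$R\ge1+\frac1{10}\min\Big\{1,\frac{mB^2}N\Big\}.$$

*Proof.* Run the lane policy, taking its scouts from the two sides alternately. Scouts and bulk sources then have average age $3/2$. By (4),
$$NJ_{\rm ber}\le U:=3(G+H)+n\Big(\frac12+\frac{5B}2\Big)\le\frac{3N}2+5mB^2.$$

For the constant model, we use Lemma 2. The averages of $\phi(p_{ji})$ over $i$ satisfy the following bounds.

| Transmitter $j$ | Average over the bulk | Average over the targets |
|---|---|---|
| scout | $1$ | $1/(3B)$ |
| bulk source | $\le2/3+1/H\le3/4$ | $\phi(\lambda)\le2\lambda$ |
| target | $\phi(\lambda)\le3/4$ | $2/n\le1/(3B)$ |

Let $z$ be the mass that $\mathbf f$ gives to sources other than scouts. The average of $\rho_i$ is at most $1-z/4$ over the bulk, and at most $1/(3B)+2\lambda z$ over the targets. Also, $\rho_i\le2$ for every scout. Convexity of $1/x$ gives
$$NJ_{\rm con}(\boldsymbol\pi)\ge2G+2H\Big(\frac32+\frac z4\Big)+n\Big(\frac12+3B-18\lambda B^2z\Big).$$
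The coefficient of $z$ is $H/2-36\lambda mB^3\ge0$. Hence
$$NJ_{\rm con}-U\ge\frac{nB}2-G=mB^2-B2^m\ge\frac23mB^2.$$
Dividing by $U\le\frac{13}2\max\{N,mB^2\}$ proves the lemma. ∎

To make the network $d$-regular, choose
$$m=2\Big\lfloor\frac{\log_2d}8\Big\rfloor,\qquad B=\Big\lfloor\Big(\frac d{100m}\Big)^{1/3}\Big\rfloor,\qquad H=d-G-\frac m2,$$
$$\lambda=\frac{d-1-2^{m-1}}{2H},\qquad\alpha=\frac{H+m/2-1-n\lambda}{2H-1}.$$
All three degrees in (5) equal $d$. For large $d$, we have $2^m\le d^{1/4}\le B$. Both $G$ and $n$ are $o(d)$, so $H\sim d$, $N\sim2d$, and $\lambda$ and $\alpha$ tend to $1/2$. Eventually $n\lambda\ge(m-1)/2$, which gives $\alpha\le1/2$. Finally, $72\lambda mB^3\le0.4d\le H$.

Lemma 5 therefore applies, and $mB^2/N=\Theta((\log d/d)^{1/3})$. ∎

## Appendix E: Proof of Theorem 5

**(a)** The choice $x_j=1/\delta$ shows that $\nu\le N/\delta$. Since $J^{sr}\ge1$ and $\Lambda\le\log(eN)$, we have $\eta\le N\log(eN)/\delta^2$. Apply Theorem 2.

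**(b)** Use the network of Appendix D with
$$m=\Big\lfloor\frac{\log_2N}4\Big\rfloor,\quad B=\Big\lfloor\Big(\frac{N^2}{400m\delta}\Big)^{1/3}\Big\rfloor,\quad H=\frac N2-G-mB,\quad\alpha=\frac12,\quad\lambda=\frac{3\delta}{2N}.$$
For large $N$, uniformly over the stated range of $\delta$, we have $2^m\le N^{1/4}\le B\le N^{1/2}$ and $H\ge N/3$. By (5), scouts and bulk sources have degree at least $H\ge\delta$, and targets have degree at least $2H\lambda\ge\delta$.

Also, $\lambda\le1/2$ and $72\lambda mB^3\le0.27N\le H$. Lemma 5 applies, and $mB^2/N=\Theta((N\log N/\delta^2)^{1/3})$.

**(c)** Fix $\ell\ge2$. Use the targets of Appendix D with
$$p=\frac1\ell,\qquad m=\Big\lfloor\frac{\log N}{4\log\ell}\Big\rfloor,\qquad B=\big\lfloor\sqrt{N/m}\big\rfloor.$$
Then $n=o(N)$ and $nB/N\to\ell$. Make the other $N-n$ sources scouts, with correlation $1$ between any two of them. Distribute them as evenly as possible among the $B\ell^m\le N^{3/4}$ labels.

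A scout has degree at least $N-n$. A target has degree at least $(1-o(1))N/(B\ell^2)=\Omega(\sqrt{N\log N})$. Hence all degrees eventually exceed $\delta$.

Under the lane policy, every scout has age one. By (4),
$$NJ_{\rm ber}\le N+\frac{nB\ell(\ell+1)}2.$$
For large $N$, every $j$ satisfies
$$\sum_{\text{targets }i}\phi(p_{ji})\le\max\{2,\,m\phi(p)\}=\frac{2m}{2\ell-1}.$$
Lemma 2 and convexity give $NJ_{\rm con}\ge nB\ell(2\ell-1)/2$. Therefore,
$$\liminf_{N\to\infty}R^*(N,\delta)\ge\frac{\ell^2(2\ell-1)}{2+\ell^2(\ell+1)}.$$
The right side tends to two as $\ell\to\infty$, and $R^*\le2$ by Lemma 2. ∎

## Appendix F: Proof of Theorem 6

As in [1], divide the square into $\lceil\sqrt2/r\rceil^2$ equal cells and choose one source from each nonempty cell. Giving each chosen source mass $1/p$ shows that
$$\nu\le\frac6{pr^2}.\tag{6}$$
To estimate $J^{sr}$, write $a=\pi r^2$ and use a finer grid, whose cells have side $s$ with $s/r\to0$ and $Ns^2\to\infty$.

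For the lower bound, discard the sources in excess of $\lfloor Ns^2\rfloor$ in each cell. The cell counts are binomial, so the expected number discarded is at most $s^{-2}(\sqrt{Ns^2}+1)=o(N)$. Thus $(1-o(1))N$ sources are retained with probability tending to one.

A disc of radius $r$ meets cells of total area at most $(1+o(1))a$. Each row of $\mathbf P$ therefore sums to at most $(1+o(1))pNa$ over the retained sources. The Cauchy–Schwarz inequality gives $J^{sr}\ge(1-o(1))/(pa)$.

For the upper bound, let $\mathbf f'$ give mass $s^2$ to one source in each nonempty cell, and assign the remaining mass arbitrarily. A given source is farther than $r$ from the boundary with probability $1-o(1)$. In that case, the cells inside its disc have total area $(1-o(1))a$, and each is empty with probability $o(1)$. Two applications of Markov's inequality show that, with probability tending to one, all but $o(N)$ sources have $r_i(\mathbf f')\ge(1-o(1))pa$.

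By (6), every source has $r_i(\mathbf f^\circ)\ge pr^2/6$. Using $(1-\xi)\mathbf f'+\xi\mathbf f^\circ$, with $\xi\to0$ sufficiently slowly, gives $J^{sr}\le(1+o(1))/(pa)$.

Finally, $x^2\log(eN/x)$ is increasing on $[1,N]$, and the bound in (6) is eventually at most $N$. Hence
$$\eta=O\Big(\frac{\log(Nr^2)}{Nr^2}\Big).$$
Lemma 1 and Theorems 2 and 3 now give the result. ∎
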